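# Fractional Stable Matchings and Lotteries

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The fractional stable matchings studied by Abeledo and Rothblum and by Abeledo and Blum always exist, but in a nonbipartite graph they need not be lotteries over matchings. We ask how often at least one of them is such a lottery. For an even number $n$ of agents with complete, independent and uniformly random preferences, we show that this fails with probability $n^{-3/2+o(1)}$, although such problems typically have no stable matching.

## 1. INTRODUCTION

A *stable roommates problem* asks for a pairing of agents, each of whom ranks the possible mates, such that no two agents would rather be with each other than stay as they are. Gale and Shapley [5] observed that there may be no solution. Abeledo and Rothblum [2] proved that the natural linear relaxation is nevertheless always feasible, and its solutions are called *fractional stable matchings*. Abeledo and Blum [1] associated with each of them an *extended support*, and decided the existence of a stable matching by producing fractional stable matchings with smaller and smaller extended supports.

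One would like to read a fractional stable matching as a prescription: draw a matching at random, or rotate among several, so that each pair is together with the given frequency. In a bipartite graph this can always be done. In general it requires the odd set inequalities of Edmonds [4], which the relaxation omits. We call a fractional stable matching that can be implemented in this way a *stable lottery*. Under such a lottery, for any two agents $u$ and $v$ who may be paired, the probability that $u$ does worse than $v$ as a mate is at most the probability that $v$ does better than $u$ as a mate. The matchings drawn need not themselves be stable. Aziz and Klaus discuss this notion of fairness for two-sided markets [16]. Kavitha [8], who speaks of stable mixed matchings, noted that a roommates problem may have none. We ask whether that is the rule or the exception.

What is known about random preferences is discouraging. For an even number $n$ of agents with complete random lists, Pittel [11] showed that a stable matching exists with probability $\Omega(n^{-1/2})$. Pittel and Irving [14] bounded this probability away from one, and Chin and Michelen [3] proved that it is at most $n^{-1/17}$ for large $n$. The usual substitute for a stable matching, a stable partition in the sense of Tan [15], contains an odd cycle whenever the problem is unsolvable, and is then not a lottery. Teo and Sethuraman [17] strengthened the relaxation so that it is feasible exactly when a stable matching exists, so their system is typically infeasible.

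Our main result is that stable lotteries almost always exist. If $p_n$ is the probability that the random problem has none, then for even $n\to\infty$

$$c\,n^{-3/2}\leqslant p_n\leqslant n^{-3/2+o(1)},$$

where $c>0$ is a constant. For odd $n$, the parity condition of [1, Corollary 3.6] excludes a stable lottery with probability tending to one. Thus, in the random model, that condition is almost always the only obstruction. For even $n$ and fixed $\varepsilon>0$ we also show that, with probability tending to one, there is a quarter-integral stable lottery that gives all agents mates among their first $n^{1/2+\varepsilon}$ choices.

The lotteries are averages of half-integral fractional stable matchings with nested extended supports. Any one of these vectors may have odd cycles, but vectors far apart in the sequence seldom fail on the same set of agents. To construct them we use the integral method of Knuth [9], as developed for roommates by Pittel [11]. The scales at which we work come from Pittel's "hyperbola law" for the second phase of Irving's algorithm [12].

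Background on stable matchings, including the facts about the marriage problem used below, can be found in the book by Gusfield and Irving [6].

## 2. PRELIMINARIES

### 2.1. *Fractional Stable Matchings*

A *stable matching problem* $(G;P)$ consists of a simple graph $G=(V,E)$ and, for each vertex, a strict ranking of its neighbors. We write $i>_u j$ if $u$ prefers $i$ to $j$. Being single is ranked last. The polytope $\mathrm{FSM}(G;P)$ of *fractional stable matchings* is defined by

$$\sum_{u}x_{u,v}\leqslant 1\qquad (v\in V),\tag{1}$$

$$x_{u,v}\geqslant 0\qquad(\{u,v\}\in E),\tag{2}$$

$$\sum_{i>_u v}x_{u,i}+\sum_{j>_v u}x_{v,j}+x_{u,v}\geqslant 1\qquad(\{u,v\}\in E).\tag{3}$$

Its integral points are the incidence vectors of the stable matchings. The *mates* of $v$ under $x$ are the vertices $u$ with $x_{u,v}>0$. The *extended support* $T(x)$ of [1] is the set of edges each of whose ends ranks the other weakly between its best and its worst mate.

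THEOREM 2.1 [2].

(a) *There is a set $V^1\subseteq V$ such that, for all $x\in\mathrm{FSM}(G;P)$, the left side of* (1) *is $1$ for $v\in V^1$ and $0$ for $v\notin V^1$.*

(b) *If $x_{u,v}>0$ for some $x\in \mathrm{FSM}(G;P)$, then the constraint* (3) *of $\{u,v\}$ holds with equality throughout $\mathrm{FSM}(G;P)$.*

### 2.2. *Lotteries*

A *lottery* is a convex combination of incidence vectors of matchings. A *stable lottery* is a lottery that belongs to $\mathrm{FSM}(G;P)$. For $S\subseteq V$, let $x[S]$ be the sum of $x$ over the edges with both ends in $S$.

THEOREM 2.2 [4]. *A vector $x$ satisfying* (1) *and* (2) *is a lottery if and only if*

$$x[S]\leqslant \tfrac12(|S|-1)\qquad\text{for each } S\subseteq V\text{ with } |S| \text{ odd}.\tag{4}$$

We call an odd set *violated* if (4) fails for it. A violated set has at least three vertices. If $|V^1|$ is odd, then $V^1$ is violated by every fractional stable matching, and there is no stable lottery. The next fact is standard.

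LEMMA 2.3. *If $x$ satisfies* (1) *and* (2), *then each violated set contains a violated set that induces a $2$-connected subgraph of the support of $x$.*

*Proof.* Let $S$ be violated. If the support is disconnected on $S$, take an odd component $S_1$. As $x[S]\leqslant x[S_1]+\frac12|S\setminus S_1|$, the set $S_1$ is violated.

If there is a cut vertex $v$, write $S=S_1\cup S_2$, where $S_1,S_2$ are proper subsets with $S_1\cap S_2=\{v\}$ and $x[S]=x[S_1]+x[S_2]$. If both are odd, one of them is violated. If both are even, then $x[S]\leqslant x[S_1-v]+x[S_2-v]+1$ shows that $S_1-v$ or $S_2-v$ is violated. Repeating these reductions proves the lemma. ∎

A problem can have a stable lottery and no stable matching. Consider the lists

$$1:\ 2,3,6;\qquad 2:\ 3,1;\qquad 3:\ 4,1,2;\qquad 4:\ 5,6,3;\qquad 5:\ 6,4;\qquad 6:\ 1,4,5.$$

The only perfect matchings are $\{12,34,56\}$ and $\{23,45,61\}$. Their average satisfies (3), so it is a stable lottery and $V^1=V$. They are blocked by $\{4,6\}$ and $\{1,3\}$, respectively, so no matching is stable.

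### 2.3. *Random Preferences and Permutations*

From now on $G$ is the complete graph on $n$ vertices, $n$ is large, and the rankings are independent and uniformly random. We generate them from independent *costs* $X_{uv}$, $u\neq v$, uniform on $[0,1]$, with $u$ preferring smaller values of $X_{uv}$. We put $X_{uu}=1$ and ignore ties, which have probability zero.

For a permutation $\pi$ of $V$, let

$$a_u=X_{u,\pi(u)},\qquad b_u=X_{u,\pi^{-1}(u)},\qquad x^\pi_{u,v}=\tfrac12\big(\mathbf 1[\pi(u)=v]+\mathbf 1[\pi(v)=u]\big).$$

We may view $\pi$ as a marriage between a copy of $V$ that makes proposals and a copy that receives them. This doubling is well known; see, e.g., [7]. The marriage is stable when

$$\text{there are no } u\ne v \text{ with } X_{uv}<a_u \text{ and } X_{vu}<b_v.\tag{5}$$

LEMMA 2.4. *If a permutation $\pi$ satisfies* (5), *then $x^\pi\in\mathrm{FSM}(G;P)$.*

*Proof.* Constraints (1) and (2) are immediate. For $u\neq v$, (5) gives

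$$\mathbf 1[\pi(u)>_u v]+\mathbf 1[\pi^{-1}(v)>_v u]+\mathbf 1[\pi(u)=v]\geqslant1.$$

Averaging this with the same inequality for $(v,u)$ yields (3). ∎

In this notation, Tan's theorem on the existence of *stable partitions* reads as follows.

THEOREM 2.5 [15]. *For any strict preferences there is a permutation, possibly with fixed points, such that $a_u\leqslant b_u$ for all $u$, and there are no $u\neq v$ with $X_{uv}<b_u$ and $X_{vu}<b_v$.*

A stable partition satisfies (5).

## 3. HALF-INTEGRAL FRACTIONAL STABLE MATCHINGS

### 3.1. *Truncated Proposals*

Put $L=(\ln n)^4$, and throughout this subsection let

$$0<2s\leqslant t\leqslant 1,\qquad nst=L.$$

Let $H(s,t)$ be the set of arcs $(u,v)$, $u\ne v$, with $X_{uv}\leqslant s$ and $X_{vu}\leqslant t$. We regard it as a marriage problem in which proposer $u$ may be matched with receiver $v$. Our aim is to show that its stable matchings are almost always perfect.

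By a *partial permutation* we mean an injective map $\pi$ from a subset of $V$ into $V$, without fixed points. Its *deficiency* is the number of vertices outside its domain. We define $a$ and $b$ as before, with $a_u=s$ if $\pi(u)$ is undefined and $b_u=t$ if $\pi^{-1}(u)$ is undefined. We call $\pi$ *regular* if it satisfies (5) and $a_u\leqslant\min\{s,b_u\}$ for all $u$.

LEMMA 3.1. *If $H(s,t)$ has a stable matching of deficiency $r$, then there is a regular partial permutation of deficiency $r$.*

*Proof.* Let $\pi$ be the stable matching. As $a_u\leqslant s$ and $b_u\leqslant t$ for all $u$, a pair violating (5) would be a blocking arc of $H(s,t)$. So (5) holds.

Suppose $b_v<a_v$. Since $t>s$, the vertex $v$ has a predecessor $u=\pi^{-1}(v)$. Also $\pi(v)\neq u$, so $a_u\neq b_u$. We have $X_{vu}=b_v<a_v$, and therefore (5), applied to $(v,u)$, gives $a_u=X_{uv}> b_u$. Hence the vertices with $b_v<a_v$ form a union of cycles of $\pi$.

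Reverse these cycles. This preserves the deficiency and replaces $a,b$ by $\min\{a,b\},\max\{a,b\}$. If $X_{uv}<\min\{a_u,b_u\}$ and $X_{vu}<\max\{a_v,b_v\}$, then $(u,v)$ or $(v,u)$ violates (5) for $\pi$. Thus the new partial permutation is regular. ∎

The next estimate adapts the computations of [11, 13].

LEMMA 3.2. *A given partial permutation with deficiency $r$, where $1\leqslant r\leqslant n/3$, and with exactly $h$ cycles of length two, is regular with probability at most*

$$e^{21}\,\frac{2^h\,h!\,n}{(n-r-1)!}\;e^{-r\sqrt L}.$$

*Proof.* Let $N=n-r$. Condition on both costs of every pair $\{u,\pi(u)\}$. These independent variables are the $N$ values $a_u$ of the matched proposers, and the $N-2h$ values $b_v$ of the matched receivers outside cycles of length two. We may assume that $a_u\leqslant\min\{s,b_u\}$ for all $u$. The remaining pairs are independent, and such a pair $\{u,v\}$ violates (5), in at least one of its two orders, with probability

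$$z_{uv}=a_ub_v+a_vb_u-a_ua_v .$$

Define $z_{uv}$ by this formula on all of $V\times V$, and note that $a_ub_v\leqslant z_{uv}\leqslant1$. Let

$$A=\sum_u a_u,\qquad D=\sum_u(b_u-a_u),\qquad Z^2=\Big(\sum_u a_u^2\Big)\Big(\sum_u b_u^2\Big).$$

Summing over $V\times V$ gives $\sum z_{uv}=A^2+2AD$ and $\sum z_{uv}^2\geqslant Z^2$.

The ordered pairs to be omitted have one of the three forms $(u,u)$, $(u,\pi(u))$ and $(\pi(u),u)$. By the Cauchy–Schwarz inequality, the sum of $z_{uv}$ over each form is at most $2Z$. So the sum of $z_{uv}+z_{uv}^2/2$ over the omitted pairs is at most $9Z$. Since $1-z\leqslant e^{-z-z^2/2}$, the conditional probability of (5) is at most

$$\exp\big(-\tfrac12A^2-AD-\tfrac14Z^2+\tfrac92Z\big)\leqslant \exp\big(21-\tfrac12A^2-AD\big).\tag{6}$$

Each unmatched receiver contributes at least $t-s\geqslant t/2$ to $D$. Integrating (6) over each of the $N-2h$ variables $b_v$, from $a_v$ to $\infty$, produces a factor $1/A$. The sum of the $N$ variables $a_u$ is $A-rs$. Hence the probability of regularity is at most

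$$\frac{e^{21}}{(N-1)!}\int_{rs}^\infty (A-rs)^{N-1}A^{2h-N}e^{-A^2/2-rtA/2}\,dA.\tag{7}$$

As $N-1\geqslant n/2$, we have

$$\Big(1-\frac{rs}{A}\Big)^{N-1}e^{-rtA/2}\leqslant\exp\Big(-\frac r2\Big(\frac{ns}{A}+tA\Big)\Big)\leqslant e^{-r\sqrt L}.$$

What remains of the integral in (7) is $\int_{rs}^\infty A^{2h-1}e^{-A^2/2}\,dA$. For $h\geqslant1$ this is at most $2^{h-1}(h-1)!$. For $h=0$ it is at most $1+\ln n$, because $s\geqslant 1/n$. Both bounds are at most $2^hh!\,n$. ∎

THEOREM 3.3. *With probability $1-e^{-\Omega(\ln^2 n)}$, every stable matching of $H(s,t)$ is perfect, and hence is a permutation without fixed points that satisfies* (5).

*Proof.* The number of partial permutations with given $r$ and $h$ is at most

$$\frac{n!}{(n-2h)!\,2^hh!}\binom{n-2h}{r}^2(n-2h-r)!\leqslant\frac{n!\,n^r}{2^hh!}.$$

By Lemmas 3.1 and 3.2, a stable matching with $1\leqslant r\leqslant n/3$ exists with probability at most

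$$e^{21}\sum_{r\geqslant1}n^{2r+3}e^{-r\ln^2n}=e^{-\Omega(\ln^2n)}.$$

If $r>n/3$, there are two sets of more than $n/3$ vertices, the unmatched proposers and the unmatched receivers, with no arc from the first to the second. For two given sets this excludes arcs on at least $n^2/20$ distinct unordered pairs, each present independently with probability $st$. So this case has probability at most $4^ne^{-nL/20}$. ∎

Taking $t=1$ and applying Lemma 2.4 and Theorem 2.1(a), we obtain the following. Its first assertion should be compared with Pittel's bound on fixed points of stable partitions [13].

COROLLARY 3.4. *With probability $1-e^{-\Omega(\ln^2n)}$ we have $V^1=V$. In particular, for odd $n$ a stable lottery exists with probability at most $e^{-\Omega(\ln^2n)}$.*

### 3.2. *A Sequence with Nested Extended Supports*

Fix an integer $k\geqslant2$. Implicit constants may depend on $k$. For $j=0,\dots,k-1$ define

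$$\theta=n^{-1/(2k)},\qquad t_j=\theta^j,\qquad s_j=\frac{L}{n\theta^j},\qquad H_j=H(s_j,t_j).$$

Since $s_j/t_j\leqslant L\theta^2\to0$, Theorem 3.3 applies to each $H_j$. Let $\pi_j$ be the proposer-optimal stable matching of $H_j$. Let $\mathcal P$ be the event that all the $\pi_j$ are permutations, so that $\Pr(\mathcal P)=1-O(n^{-2})$. On $\mathcal P$, the vectors

$$x^j=x^{\pi_j}\qquad\text{and}\qquad x^J=\frac1{|J|}\sum_{j\in J}x^j\quad(\varnothing\ne J\subseteq\{0,\dots,k-1\})$$

are fractional stable matchings. The next lemma relates them to [1]. It is not needed for the estimates that follow.

LEMMA 3.5. *On $\mathcal P$ we have $T(x^0)\supseteq T(x^1)\supseteq\dots\supseteq T(x^{k-1})$.*

*Proof.* Let $\nu$ be $\pi_j^{-1}$ or, if $j<k-1$, $\pi_{j+1}$. Both $\nu$ and $\pi_j$ are stable in the untruncated marriage problem and give every receiver a cost of at most $t_j$. Giving each proposer the better of its two mates yields a stable marriage [6], and this marriage lies in $H_j$. By the optimality of $\pi_j$, proposers weakly prefer $\pi_j$ to $\nu$, and consequently receivers weakly prefer $\nu$.

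The case $\nu=\pi_j^{-1}$ shows that the best and worst mates of $u$ under $x^j$ are $\pi_j(u)$ and $\pi_j^{-1}(u)$. The case $\nu=\pi_{j+1}$ shows that the interval between them can only shrink as $j$ grows. ∎

## 4. VIOLATED SETS

### 4.1. *Weights*

The *weight* $w_{u,v}$ of a pair is the number of indices $j$ with $(u,v)\in H_j$, plus the number with $(v,u)\in H_j$. Weights of distinct pairs are independent and at most $2k$. Let $\Gamma$ be the graph of the pairs of positive weight. It contains the support of every $x^J$. We write $e[S]$ and $w[S]$ for the number and the total weight of its edges inside $S$. A pair is *mutual* if both of its arcs belong to $\bigcup_jH_j$.

On $\mathcal P$, put $d_j(S)=|\pi_j(S)\setminus S|$. Then $x^j[S]=\frac12(|S|-d_j(S))$, so an odd set $S$ is violated by $x^J$ if and only if

$$\sum_{j\in J}d_j(S)<|J|.\tag{8}$$

In that case $\pi_j(S)=S$ for some $j\in J$, and counting the arcs of the $\pi_j$ inside $S$ gives

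$$w[S]\geqslant|J|(|S|-1)+1.\tag{9}$$

We call a violated set *critical* if it has at most $n/2$ vertices and induces a $2$-connected subgraph of $\Gamma$. Note that $d_j(S)=d_j(V\setminus S)$. Thus, for even $n$, the complement of a violated set is violated. By Lemma 2.3, $x^J$ is then either a lottery or has a critical set.

LEMMA 4.1. *A given pair is mutual with probability at most $L^2\theta^2/n$. For each integer $y\geqslant1$,*

$$\Pr(w_{u,v}\geqslant y)\leqslant 3k^2L^2\,\theta^{y-1}/n.$$

*Proof.* Both costs of a mutual pair are at most $s_{k-1}$, and $s_{k-1}^2=L^2\theta^2/n$.

Suppose $w_{u,v}\geqslant y$. If the pair is not mutual, one of its arcs lies in $H_i\cap H_j$ for some $j\geqslant i+y-1$. For each choice of the arc and the indices, this has probability $s_it_j\leqslant L\theta^{y-1}/n$.

If the pair is mutual, let $i$ and $j$ be the first indices with $(u,v)\in H_i$ and $(v,u)\in H_j$. Then $y\leqslant 2k-i-j$. For each choice of the indices, the probability is at most $s_is_j=L^2\theta^{2k-i-j}/n\leqslant L^2\theta^y/n$. Summing over all choices proves the lemma. ∎

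### 4.2. *Small and Intermediate Sets*

For $U\subseteq V$ define

$$\kappa(U)=(2k-1)\big(e[U]-|U|\big)+w[U]-|U|.$$

If each vertex of $U$ has at least two $\Gamma$-neighbors in $U$, then $e[U]\geqslant|U|$, and so

$$\kappa(U)\geqslant w[U]-|U|.\tag{10}$$

LEMMA 4.2. *For fixed $K$ and $y$, the probability that some set $U$ has $|U|\leqslant K$ and $\kappa(U)\geqslant y$ is at most $\theta^y n^{o(1)}$.*

*Proof.* There are boundedly many possibilities for the weighted graph on $U$. Consider one with $\ell$ vertices, $m$ edges and total weight $w$. By Lemma 4.1 and $n=\theta^{-2k}$, its expected number of copies is at most

$$n^\ell\,(3k^2L^2/n)^m\,\theta^{w-m}=n^{o(1)}\,\theta^{(2k-1)(m-\ell)+w-\ell}.\qquad∎$$

Put $\ell_0=n\theta/L^3$.

LEMMA 4.3. *With probability $1-O(n^{-2})$, no set $S$ that is connected in $\Gamma$ satisfies $8k<|S|\leqslant\ell_0$ and $w[S]\geqslant2(|S|-1)$.*

*Proof.* By Lemma 4.1, the expectation of $\theta^{-w_{u,v}}\mathbf 1[w_{u,v}\geqslant1]$ is at most $6k^3L^2/(n\theta)\leqslant1/\ell_0$.

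Fix a set $S$ of size $\ell\leqslant\ell_0$ and a spanning tree on $S$. Apply Markov's inequality to the product of $\theta^{-w[S]}$ and the indicator that the tree lies in $\Gamma$. It shows that the tree lies in $\Gamma$ and $w[S]\geqslant2(\ell-1)$ with probability at most

$$\theta^{2(\ell-1)}\,\ell_0^{-(\ell-1)}(1+1/\ell_0)^{\ell^2}\leqslant e^\ell\,(L^3\theta/n)^{\ell-1}.$$

There are $\binom n\ell\ell^{\ell-2}\leqslant(en)^\ell$ choices of the set and the tree. The total probability is therefore at most

$$\sum_{\ell>8k}e^2n\,(e^2L^3\theta)^{\ell-1}=n^{-3+o(1)}.\qquad∎$$

### 4.3. *Large Sets*

Large sets need a different argument. Renaming the receivers changes the cycles of the $\pi_j$ but does not change $\pi_i^{-1}\pi_j$. We show that, outside the mutual pairs, the receivers can be renamed at random at a small cost in probability.

LEMMA 4.4. *Let $i\neq j$. The probability that $\mathcal P$ holds and some set $S$ satisfies*

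$$\ell_0\leqslant|S|\leqslant n/2,\qquad d_i(S)\leqslant k,\qquad d_j(S)\leqslant k\tag{11}$$

*is $O(n^{-2})$.*

*Proof.* The number of mutual pairs and the number of pairs of weight at least two are binomial variables. By Lemma 4.1 and Chernoff's bound, with probability $1-O(n^{-2})$ they are at most $L^2\theta^2n$ and $n/8$, respectively. The latter bound implies that $\pi_i$ and $\pi_j$ agree at no more than $n/4$ vertices.

Condition on the set of mutual pairs and on their costs, and let $F$ be the set of their ends. We may assume that $|F|\leqslant2L^2\theta^2n$. Let $\mathcal A$ be the event that $\pi_i$ and $\pi_j$ are permutations, agree at no more than $n/4$ vertices, and admit a set $S$ satisfying (11). It suffices to bound the conditional probability of $\mathcal A$. We do so in three steps.

(i) *Change of measure.* Mark each arc $(u,v)$ of $H_0\cup\dots\cup H_{k-1}$ with $(X_{uv},X_{vu})$. The marked arcs determine all the truncated marriage problems, and hence $\mathcal A$. The nonmutual pairs are independent. Each carries at most one arc, in either direction with the same probability $q=O(L^2/n)$, and the marks have a common distribution.

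Define a second distribution $Q$ on sets of marked arcs as follows. Keep the arcs of the mutual pairs. Include every other element of $V\times V$, loops included, independently with probability $q'=q/(1-q)$, and give it an independent mark with the common distribution.

Conditioning $Q$ on having no loop, and no two opposite arcs on a nonmutual pair, gives back the original distribution, since $q'/(1+q')=q$. The conditioning event has $Q$-probability at least $(1-q')^n(1-q'^2)^{n^2/2}=e^{-O(L^4)}$. Hence

$$\Pr(\mathcal A)\leqslant e^{O(L^4)}\,Q(\mathcal A).\tag{12}$$

Let $\Phi$ be the group of permutations of $V$ that fix each vertex of $F$. For $\varphi\in\Phi$, moving every arc $(u,v)$, with its mark, to $(u,\varphi(v))$ preserves $Q$. It replaces $\pi_i,\pi_j$ by $\varphi\pi_i,\varphi\pi_j$, and so leaves $\rho=\pi_i^{-1}\pi_j$ unchanged.

We may therefore fix two permutations $\pi_i,\pi_j$ for which $\rho$ has at most $n/4$ fixed points, and choose $\varphi\in\Phi$ uniformly. Any uniform bound on the probability that some $S$ satisfies (11) for $\varphi\pi_i,\varphi\pi_j$ is a bound on $Q(\mathcal A)$.

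(ii) *There are few candidates for $S$.* If (11) holds, then $\varphi\pi_i(S)$ and $\varphi\pi_j(S)$ each differ from $S$ in at most $2k$ vertices. Thus $|S\,\triangle\,\rho(S)|\leqslant4k$. Call a set with this property a *candidate*.

A cycle of $\rho$ of length $m\geqslant2$ contains at least $m/3$ disjoint pairs $\{v,\rho(v)\}$. So we can fix at least $n/4$ disjoint pairs of this form. If $S$ contains exactly one of $v$ and $\rho(v)$, then $\rho(v)\in S\,\triangle\,\rho(S)$. Hence a candidate splits at most $4k$ of these pairs.

Let $\ell\leqslant n/2$, and form a random set by taking each vertex independently with probability $p=\ell/n$. Each fixed pair is split independently with probability $2p(1-p)\geqslant p$. The number $Y$ of split pairs thus satisfies

$$\Pr(Y\leqslant4k)\leqslant2^{4k}\,\mathbb E\,2^{-Y}\leqslant2^{4k}(1-p/2)^{n/4}\leqslant2^{4k}e^{-\ell/8}.$$

The random set has size $\ell$ with probability at least $1/(n+1)$. So there are at most $(n+1)2^{4k}e^{-\ell/8}\binom n\ell$ candidates of size $\ell$.

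(iii) *A given candidate is unlikely to satisfy* (11). If $|S|=\ell$, then $\varphi\pi_i(S)$ is uniform on an orbit of $\Phi$. The index of $\Phi$ in the symmetric group is at most $n^{|F|}$, so this orbit has at least $\binom n\ell n^{-|F|}$ members. At most $(n+1)^{2k}$ sets $S'$ of size $\ell$ have $|S'\setminus S|\leqslant k$. Thus $S$ satisfies (11) with probability at most $n^{|F|+O(1)}/\binom n\ell$.

Summing over the candidates of all sizes between $\ell_0$ and $n/2$ and using (12), we get

$$\Pr(\mathcal A)\leqslant\exp\big(O(L^4)+|F|\ln n-\ell_0/8\big).$$

Here $\ell_0\geqslant n^{3/4}/L^3$ and $|F|\ln n/\ell_0\leqslant 2L^5\theta\ln n\to0$. The bound is therefore $O(n^{-2})$. ∎

COROLLARY 4.5. *With probability $1-O(n^{-2})$, the event $\mathcal P$ holds and, for every $J$ with $|J|\geqslant2$, each critical set of $x^J$ has at most $8k$ vertices.*

*Proof.* Sizes in $(8k,\ell_0]$ are excluded by (9) and Lemma 4.3. Sizes in $[\ell_0,n/2]$ are excluded by (8) and Lemma 4.4. ∎

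## 5. THE ALGORITHM

Throughout this section $n$ is even. We first show that two terms of the sequence usually suffice.

THEOREM 5.1. *Fix $\varepsilon>0$. With probability tending to one as $n\to\infty$ through even values, the random problem has a stable lottery whose coordinates are multiples of $\frac14$, and under which every vertex has all its mates among its first $n^{1/2+\varepsilon}$ choices.*

*Proof.* Take $k\geqslant 2$ with $1/k<\varepsilon$, and let $J=\{k-2,k-1\}$. On the event of Corollary 4.5, either $x^J$ is a lottery or it has a critical set $S$ with $|S|\leqslant8k$. In the second case (9) and (10) give $\kappa(S)\geqslant|S|-1\geqslant2$. By Lemma 4.2 this has probability at most $\theta^2n^{o(1)}=o(1)$.

Every cost on the support of $x^J$ is at most $t_{k-2}=n^{-1/2+1/k}$. By Chernoff's bound, with probability tending to one no vertex has more than $2n^{1/2+1/k}$ costs that small. ∎

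The exponent $\frac12$ cannot be lowered. A given vertex has a neighbor such that each is among the first $m$ choices of the other with probability at most $m^2/(n-1)$, while by Corollary 3.4 it almost always must have a mate.

To obtain the right failure probability, we start from the average of the whole sequence and discard the terms responsible for each violation.

THE ALGORITHM.

**begin**
&emsp;compute $\pi_0,\dots,\pi_{k-1}$ by the proposal algorithm of [5]
&emsp;**if** one of them is not a permutation **then** report failure and **stop**
&emsp;$J:=\{0,\dots,k-1\}$
&emsp;**while** $J\neq\varnothing$ **do**
&emsp;&emsp;**if** $x^J$ is a lottery **then** output $x^J$ and **stop**
&emsp;&emsp;choose a critical set $S$ of $x^J$
&emsp;&emsp;$J:=\{j\in J:\pi_j(S)\neq S\}$
&emsp;report failure
**end**

By (8), each iteration that does not stop removes an index. A violated set can be found in polynomial time by the method of Padberg and Rao [10], and complementation and the proof of Lemma 2.3 turn it into a critical set. So the algorithm takes polynomially many steps, and any vector it outputs is a stable lottery. If only the rankings are given, costs can be supplied by drawing and sorting $n-1$ uniform variables for each vertex.

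THEOREM 5.2. *Fix an integer $R\geqslant14$ and let $k=R^2$. On the random problem with $n$ even, the algorithm reports failure with probability at most $n^{-3/2+6/R+o(1)}$.*

*Proof.* Suppose that the event of Corollary 4.5 holds and that the algorithm fails. We will find a set of at most $8kR$ vertices on which $\kappa\geqslant3k-12R$. Since $\theta^{3k-12R}=n^{-3/2+6/R}$, Lemma 4.2 then proves the theorem.

Let $J_i$ be the index set at the start of iteration $i$, let $S_i$ be the critical set chosen, and let $I_i=J_i\setminus J_{i+1}$. Let $m$ be the largest $i\leqslant R$ with $|J_i|>3R$, and put $U=S_1\cup\dots\cup S_m$. Then $|U|\leqslant8kR$, and (10) applies to any union of the $S_i$. The $S_i$ are distinct, because $S_i$ is invariant under no $\pi_j$ with $j\in J_{i+1}$, whereas each later set is invariant under at least one. We distinguish two cases.

(i) $m<R$. Then $|J_{m+1}|\leqslant3R$. The sets $I_i$ are nonempty and disjoint, and for $j\in I_i$ the permutation $\pi_j$ has $|S_i|$ arcs inside $S_i$. So $w[U]\geqslant\sum_{i\leqslant m}|S_i||I_i|$, and

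$$\kappa(U)\geqslant\sum_{i\leqslant m}|S_i|\,(|I_i|-1)\geqslant3\,(k-|J_{m+1}|-m)\geqslant3k-12R.$$

(ii) $m=R$. If $e[U]\geqslant|U|+2$, then $\kappa(U)\geqslant4k$ and we are done. Assume otherwise. The subgraph of $\Gamma$ induced by $U$ has minimum degree at least two. Hence all of its components are cycles, except possibly one, which has exactly one more edge than it has vertices.

The exceptional component contains at most three cycles. Each $S_i$ is a union of vertex sets of cycles, so at most seven of the $S_i$ lie in that component. Every other component contains at most one $S_i$. Thus at least $R-7$ of the $S_i$ are pairwise disjoint. Let $U'$ be their union. By (9), each of them satisfies

$$w[S_i]-|S_i|\geqslant(|J_i|-1)(|S_i|-1)\geqslant6R.$$

Therefore $\kappa(U')\geqslant6R(R-7)\geqslant3R^2=3k$. ∎

## 6. PROBLEMS WITHOUT A STABLE LOTTERY

We now show that the exponent $\frac32$ is correct. The obstruction is a set of three vertices whose mates lie within the set under every fractional stable matching. Put $\delta=n^{-1/2}$.

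LEMMA 6.1. *There is a constant $c_0$ such that, for each given $W\subseteq V$, with probability at least $\frac12$ every stable partition of the problem restricted to $W$ satisfies $\sum_{z\in W}b_z\leqslant c_0\sqrt n$.*

*Proof.* For integers $i\geqslant0$ with $y_i=2^i\delta<1$, let $m_i=\lceil n3^{-i}\rceil+1$. In a stable partition, the set $\{z:b_z>y_i\}$ contains no pair whose two costs are both at most $y_i$. The probability that some set of $m_i$ vertices contains no such pair is at most

$$\binom n{m_i}e^{-y_i^2m_i(m_i-1)/2}\leqslant\Big[e\,3^i\,e^{-(4/3)^i/2}\Big]^{m_i}.$$

Choose a constant $i_0$ so that the bracketed quantities for $i\geqslant i_0$ sum to at most $\frac12$. With probability at least $\frac12$ we then have $|\{z:b_z>y_i\}|\leqslant n3^{-i}+1$ for all these $i$. It follows that

$$\sum_{z\in W} b_z\leqslant 2^{i_0}\delta n+\sum_{i\geqslant i_0,\ y_i<1}2y_i\,(n3^{-i}+1)\leqslant(2^{i_0}+6)\sqrt n+4.\qquad∎$$

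Let $C$ be a cyclically ordered triple of vertices, and write $v^+$ and $v^-$ for the successor and the predecessor of $v\in C$. Choose a stable partition $\tau$ of $W=V\setminus C$ by a fixed rule that uses only the costs inside $W$, and let $b_z=X_{z,\tau^{-1}(z)}$. Let $\mathcal B_C$ be the event that, for all $v\in C$ and $z\in W$,

$$X_{v,v^+}\leqslant1/n<X_{v,v^-}\leqslant\delta,\tag{13}$$

$$X_{vz}>1/n,\qquad\text{and}\qquad \big(X_{vz}>\delta\ \text{ or }\ X_{zv}>b_z\big).\tag{14}$$

On this event, $v^+$ is the first choice of $v$.

LEMMA 6.2. *If $\mathcal B_C$ holds, there is no stable lottery.*

*Proof.* By (13) and (14), adding the cycle $C$ to $\tau$ gives a stable partition $\pi$ of $V$. So $x^\pi\in\mathrm{FSM}(G;P)$ by Lemma 2.4.

Let $x$ be any fractional stable matching, and let $v\in C$. As $v$ is the first choice of $v^-$, the constraint (3) of $\{v^-,v\}$ reads $\sum_{j\geqslant_v v^-}x_{v,j}\geqslant1$. Thus $v$ is fully matched and has no mate worse than $v^-$.

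Now let $z\in W$ with $z>_v v^-$. Then $X_{vz}<\delta$, so $X_{zv}>b_z$. Hence $z$ is not a fixed point of $\tau$, and it prefers both $\tau(z)$ and $\tau^{-1}(z)$ to $v$. Since $v$ prefers $v^+$ to $z$, the left side of (3) for $\{v,z\}$ equals $\frac32$ at $x^\pi$. By Theorem 2.1(b), $x_{v,z}=0$.

So all mates of the vertices of $C$ lie in $C$, and $x[C]=\frac32$. This violates (4). ∎

We can now state the main result.

THEOREM 6.3. *Let $p_n$ be the probability that the problem on the complete graph with $n$ vertices and independent, uniformly random preferences has no stable lottery. There is a constant $c>0$ such that, for every $\varepsilon>0$ and all sufficiently large even $n$,*

$$c\,n^{-3/2}\leqslant p_n\leqslant n^{-3/2+\varepsilon}.$$

*Proof.* The upper bound follows from Theorem 5.2 with $R>6/\varepsilon$.

For the lower bound, fix $C$ and condition on the costs inside $W$. The conditions (13) and (14) for different pairs involve disjoint sets of costs. For given $v$ and $z$, (14) holds with probability at least $1-1/n-\delta b_z\geqslant e^{-2/n-2\delta b_z}$. By Lemma 6.1,

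$$\Pr(\mathcal B_C)\geqslant\tfrac12\,n^{-3}(\delta-1/n)^3\,e^{-6-6c_0}=\Omega(n^{-9/2}).$$

There are $2\binom n3$ cyclically ordered triples. If two distinct ones share a vertex, their events are incompatible, because following first choices from that vertex determines the triple. If they are disjoint, (13) shows that both events hold with probability at most $n^{-9}$. Lemma 6.2 and Bonferroni's inequality give

$$p_n\geqslant\Pr\Big(\bigcup_C\mathcal B_C\Big)\geqslant\Omega(n^{-3/2})-O(n^{-3}).\qquad∎$$

Combining Theorem 6.3 with [3], we find that for even $n$, with probability $1-O(n^{-1/17})$, the system (1)–(4) is feasible and has no integral solution. We have not determined the factor $n^{o(1)}$ in $p_n$. Nor do we know whether there is typically a half-integral stable lottery, that is, one obtained by tossing a fair coin between two matchings.
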